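# An ellipse theorem for the incremental gain of scalar Lur'e loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved on the incremental $L_2$ gain of a BIBO stable scalar LTI plant in feedback with a static nonlinearity whose slopes span $[a,b]$. If the gain is at most $\gamma$, the curve $-1/G(j\omega)$ avoids the ellipse with foci $a,b$ and vertices $a-c/\gamma$, $b+c/\gamma$, where $c>0$ is an absolute constant. When $0\in[a,b]$, an explicit plant satisfies the incremental homotopy theorem with bound $\gamma$, and its curve is dense outside the ellipse with $c=1$. This determines, up to a constant, how far the disc of Scaled Relative Graph analysis can be penetrated at a given gain. For the incremental $L_1$ gain, the answer is exact.

## I. Introduction

Two familiar estimates bracket the incremental gain of a stable linear plant $G$ in negative feedback with a scalar nonlinearity whose slopes span an interval $[a,b]$ containing zero. Both concern the curve $z=-1/G(j\omega)$. Linearization gives a necessary condition: for the gain to be at most $\gamma$, the curve must stay at distance $1/\gamma$ from the *segment* $[a,b]$. The circle criterion gives a sufficient one: it is enough to stay at distance $1/\gamma$ from the *disc* with diameter $[a,b]$.

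Chaffey, Kharitenko, Forni and Sepulchre [1] prove an incremental homotopy theorem from which the sufficient condition follows, by separation of Scaled Relative Graphs (SRGs) [2], [3]. Their theorem, and its corollary on incremental Integral Quadratic Constraints (IQCs), may still apply when the curve enters the disc. We ask how deep it can go when the gain bound is $\gamma$.

In this note, we show that the answer is an ellipse with foci $a$ and $b$. Put
$$r(z):=\tfrac12\big(|z-a|+|z-b|-(b-a)\big).\tag{1}$$
For every plant whose impulse response is a finite measure, a gain bound $\gamma$ forces $r(z)\ge c/\gamma$ along the curve, with $c=1/25000$ (Theorem 2). The constant depends neither on the order of the plant nor on the nonlinearity. The result concerns the true gain, so it limits every refinement of the tests in [1]. Conversely, the hypotheses of the homotopy theorem hold with bound $\gamma$ for a plant whose curve is dense in $\{r\ge1/\gamma\}$, and each point with $r>1/\gamma$ is attained by such a plant that is rational (Theorem 3).

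For slopes spanning $[-1,1]$ and a plant of norm $K$, the small gain estimate of the closed-loop gain is $K+K^2+K^3+\cdots$. We find that the least possible gain has the order of the first two terms, for every $K>0$ (Corollary 1). A sinusoidal test signal gives only $K^{3/2}$ for large $K$. The signal that gives $K^2$ is built from a solution of an auxiliary nonlinear loop, whose existence is supplied by the homotopy theorem itself.

Later SRG separation theorems [4], [5] enlarge the class of admissible systems, and are sufficient conditions. Known limitations concern particular methods. Dynamic multipliers do not in general preserve incremental positivity [6], and the multipliers available for periodic excitation cover all periods only if the circle criterion holds [7]. Improvements on the standard incremental tests are given in [8], [9].

Closest to our lower bound is Megretski's question on the conservatism of the circle criterion for time-varying gains [10]. He and Rump [10], [11] exhibited cyclic matrices $H$ of arbitrarily large norm for which no real $x\neq0$ satisfies $|Hx|\ge|x|$ entrywise. Lemma 3 shows, for convolution operators on the circle, that a quantitative form of this property does bound the response at the fundamental frequency.

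Section II fixes notation and reduces the problem to periodic signals. Section III proves the lower bound, and Section IV constructs the matching plants. Section V treats the $L_1$ gain.

## II. Preliminaries

### A. Signals and systems

Signals are real and scalar, and $L_p$ denotes $L_p[0,\infty)$. Norms without a subscript are $L_2$ norms. As in [1], $[H_1,H_2]$ denotes the interconnection
$$e=u-H_2(y),\qquad y=H_1(e).\tag{2}$$
We call $\gamma>0$ an *incremental gain bound in $L_p$* if any two solutions of (2) in $L_p$ satisfy $\|y_1-y_2\|_p\le\gamma\|u_1-u_2\|_p$. This asserts nothing about existence. If $p$ is not mentioned, $p=2$.

**Theorem 1** (Incremental homotopy [1, Theorem 2]). *Let $H_1,H_2:L_2\to L_2$ be Lipschitz, and let one number $\gamma$ be an incremental gain bound of $[H_1,\tau H_2]$ for all $\tau\in[0,1]$. Then (2) has a solution in $L_2$ for every $u\in L_2$.*

Neither causality nor time invariance is assumed, so the theorem applies on any Hilbert space isometric to $L_2$.

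A *plant* $G$ is convolution with a finite real measure $g$ on $[0,\infty)$. Its transfer function is $G(s)=\int \mathrm e^{-st}\,dg(t)$, and its *mass* is the total variation of $g$. The mass bounds the norm of $G$ on every $L_p$. Stable proper rational transfer functions and delays are plants.

A *nonlinearity* is a Lipschitz function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$, applied pointwise. Its *slope interval* $[a,b]$ is the smallest closed interval containing its difference quotients. We assume $a<b$ throughout.

The first lemma is a form of the standard passage from an incremental gain to the gains of time-varying linearizations [12]. We give a proof because $\phi$ need not be smooth, and the operating point can be steered only through $G$. We use Titchmarsh's theorem [13]: for nonzero finite measures on $[0,\infty)$,
$$\min\operatorname{supp}(g_1*g_2)=\min\operatorname{supp}g_1+\min\operatorname{supp}g_2 .$$

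**Lemma 1.** *Let $G$ be a plant, let $\phi$ have slope interval $[a,b]$, and let $\gamma$ be an incremental gain bound of $[G,\phi]$ in $L_p$, where $p\in\{1,2\}$. Then*
$$\|Gw\|_p\le\gamma\|w+\delta\,Gw\|_p\tag{3}$$
*for every bounded $w$ of compact support and every measurable $\delta:[0,\infty)\to[a,b]$.*

*Proof.* Assume $G\ne0$, put $T_0=\min\operatorname{supp}g$, and fix $T>T_0$. The restrictions of $Ge$, $e\in L_2[0,T]$, are dense in $L_2[T_0,T]$. Indeed, let $x\in L_2[T_0,T]$ be orthogonal to all of them, and put $\tilde x(t)=x(T-t)$. Then $g*\tilde x$ vanishes on $[0,T]$. By Titchmarsh's theorem, $\tilde x$ vanishes on $[0,T-T_0]$, so $x=0$.

Let $y=Gw$. This signal is bounded and vanishes on $[0,T_0]$. By continuity, we may suppose that $\delta$ takes values in some $[a',b']\subset(a,b)$. As $\phi$ is the integral of its derivative, there are points $\xi_\pm$ with $\phi'(\xi_-)<a'$ and $\phi'(\xi_+)>b'$. Fix $\varepsilon>0$ so small that these inequalities hold for the difference quotients at $\xi_\pm$ with steps of size at most $\varepsilon\sup|y|$. By the intermediate value theorem, for each $t$ the equation
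$$\phi(\xi+\varepsilon y(t))-\phi(\xi)=\varepsilon\delta(t)y(t)$$
has a solution between $\xi_-$ and $\xi_+$. The least such solution $\xi(t)$ is bounded and measurable.

Choose $e_n\in L_2[0,T]$ with $Ge_n\to\xi$ in $L_2[T_0,T]$. Each $e\in L_p$ solves (2) with input $e+\phi(Ge)$. For $e_n+\varepsilon w$ and $e_n$, the outputs differ by $\varepsilon y$, and the inputs differ by
$$\varepsilon w+\phi(Ge_n+\varepsilon y)-\phi(Ge_n).$$
This converges to $\varepsilon(w+\delta y)$ in $L_p[0,T]$. After time $T$, it differs from $\varepsilon(w+\delta y)$ by at most $\varepsilon(b-a)|y|$. Apply the gain bound, and let $n\to\infty$ and then $T\to\infty$. ∎

Call $f:\mathbb R\to\mathbb R$ *antiperiodic* if $f(\theta+\pi)=-f(\theta)$. Norms of antiperiodic and $\pi$-periodic functions are taken over $J=[-\pi/2,\pi/2]$. Let $\mathcal H$ be the Hilbert space of antiperiodic functions of finite $L_2$ norm. Such a function is determined by its Fourier coefficients
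$$\hat f(n)=\int_Jf(\theta)\mathrm e^{-jn\theta}\,d\theta,\qquad n\text{ odd}.$$
For $\omega>0$, define $(G_\omega f)(\theta)=\int f(\theta-\omega t)\,dg(t)$. This operator multiplies $\hat f(n)$ by $G(jn\omega)$.

**Lemma 2.** *Under the assumptions of Lemma 1,*
$$\|G_\omega e\|_p\le\gamma\|e+\delta\,G_\omega e\|_p\tag{4}$$
*for all $\omega>0$, all antiperiodic $e$ of finite $L_p$ norm, and all measurable $\pi$-periodic $\delta$ with values in $[a,b]$.*

*Proof.* By density, we may take $e$ bounded. Let $N$ be a multiple of $\pi/\omega$, and apply (3) to $w(t)=e(\omega t)1_{[0,N]}(t)$ and the gain $\delta(\omega t)$. By Minkowski's inequality, the $L_p$ distance between $Gw$ and $(G_\omega e)(\omega t)1_{[0,N]}(t)$ is at most
$$\sup|e|\int\big(2\min\{t,N\}\big)^{1/p}\,d|g|(t)=o(N^{1/p}).$$
Divide by $N^{1/p}$ and let $N\to\infty$. ∎

### B. Discs and ellipses

With $r$ as in (1), define
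$$\mathcal N(G):=\{-1/G(j\omega)\;|\;\omega\in\mathbb R,\ G(j\omega)\neq0\},\qquad \mathcal E_\gamma:=\{z\in\mathbb C\;|\;r(z)<1/\gamma\}.$$
The SRG of $\phi$ lies in the disc with diameter $[a,b]$ [2]. Let $\mathcal D_\gamma$ be the open disc with diameter $[a-1/\gamma,b+1/\gamma]$. When $0\in[a,b]$, [1, Corollary 1] yields the gain bound $\gamma$ if $\mathcal N(G)$ avoids $\mathcal D_\gamma$.

The ellipse $\mathcal E_\gamma$ is inscribed in $\mathcal D_\gamma$ and has the same real diameter. Its semiminor axis is
$$\sqrt{(b-a)/\gamma+1/\gamma^2}.\tag{5}$$
For large $\gamma$, the regions excluded by linearization, by the ellipse and by the disc therefore have heights of order $\gamma^{-1}$, $\gamma^{-1/2}$ and $1$.

## III. The ellipse bound

The following theorem is our main result. It assumes a gain bound only for the loop itself, with no homotopy and no well-posedness.

**Theorem 2** (Ellipse bound). *Let $G$ be a plant, let $\phi$ have slope interval $[a,b]$, and let $\gamma$ be an incremental gain bound of $[G,\phi]$. Let $z\in\mathcal N(G)$.*

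(i) *For every $k\in[a,b]$, with $\ell=\min\{k-a,b-k\}$,*
$$\gamma|z-k|\ge1\qquad\text{and}\qquad\gamma|z-k|^2\ge\frac{\ell}{6144}.$$

(ii) *$r(z)\ge1/(25000\,\gamma)$. That is, $\mathcal N(G)$ avoids $\mathcal E_{25000\gamma}$.*

The number $1/|z-k|$ is the gain of the linear loop $G/(1+kG)$ at the frequency corresponding to $z$. Part (i) thus says that a resonance at any interior slope is *squared* in the incremental gain of the nonlinear loop.

The proof rests on a lemma about periodic signals. Write $x_+=\max\{x,0\}$.

**Lemma 3.** *Let $M$ be a bounded operator on $\mathcal H$ which multiplies the $n$th Fourier coefficient by $m_n$. Suppose that*
$$\|Me\|\le\Gamma\,\big\|(|e|-|Me|)_+\big\|\qquad\text{for all }e\in\mathcal H.\tag{6}$$
*Then $\Gamma\ge|m_1|^2/6144$.*

*Proof.* Put $K=|m_1|$. Taking $e=\cos\theta$ gives $\Gamma\ge K$, which suffices if $K\le320$. Suppose that $K>320$, and put $h=32/K<1/10$.

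*Step 1: a concentrated input/output pair.* Define $H_2:\mathcal H\to\mathcal H$ by
$$H_2(y)(\theta)=-\operatorname{sgn}(\sin\theta)\,|y(\theta)|.$$
This operator is Lipschitz. For $\tau\in[0,1]$, the differences between two solutions of $[M,\tau H_2]$ satisfy $|\Delta u|\ge(|\Delta e|-|\Delta y|)_+$ pointwise. By (6), $\Gamma$ is an incremental gain bound for every such $\tau$. Theorem 1, with input $\sin\theta$, therefore provides $e_0\in\mathcal H$ and $y_0=Me_0$ with
$$e_0=\operatorname{sgn}(\sin\theta)\big(|\sin\theta|+|y_0|\big).$$
In particular,
$$|y_0|\le|e_0|,\qquad0<\int_J|e_0||\sin\theta|\,d\theta=|\operatorname{Im}\hat e_0(1)|.\tag{7}$$
These relations are unchanged by positive scaling. Scale the pair so that $|\hat e_0(1)|=1/K$, and hence $|\hat y_0(1)|=1$. Since $|\theta|\le\frac\pi2|\sin\theta|$ on $J$,
$$\int_J|\theta||e_0(\theta)|\,d\theta\le\frac{\pi}{2K}\le\frac h{20}.\tag{8}$$
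Put $c_e=\int_Je_0\cos\theta\,d\theta$ and $c_y=\int_Jy_0\cos\theta\,d\theta$. By (7), $|\operatorname{Im}\hat y_0(1)|\le1/K$, so
$$|c_e|\le1/K,\qquad|c_y|\ge1-1/K.\tag{9}$$

*Step 2: a weight that absorbs the tails of the pair.* We use the iteration of Rubio de Francia [14]. On $\mathbb R$, put
$$\psi(\theta)=\frac{\mathrm e^{-|\theta|/h}}{2h},\qquad\nu(\theta)=10\,|e_0(\theta)|\,1_{\{h<|\theta|\le\pi/2\}}.$$
By (8), $\int\nu\le1/2$ and $\int|\theta|\nu\le h/2$. With $*$ denoting convolution on $\mathbb R$, define
$$F_0=\psi+\nu*\psi+\nu*\nu*\psi+\cdots,\qquad F(\theta)=\sum_{i\in\mathbb Z}F_0(\theta+i\pi).$$
The function $F$ is positive and $\pi$-periodic, with $\int_JF\le2$. It satisfies
$$F(\theta-t)\le\mathrm e^{|t|/h}F(\theta),\qquad\nu*F\le F,\qquad\|F\|^2\ge\int_{\mathbb R}\psi^2=\frac1{4h}.\tag{10}$$
The first inequality is inherited from $\psi$, and shows that $F$ is finite and continuous. The second follows from $\nu*F_0=F_0-\psi$.

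The term of $F_0$ with $n$ factors $\nu$ has first absolute moment at most $(n+1)2^{-n}h$. Consequently,
$$\int_J|\theta|F\le\int_{\mathbb R}|\theta|F_0\le4h.$$
As $\int_J|\theta|=\pi^2/4$, there is a point $\theta_*$ with $F(\theta_*)\le16h/\pi^2$. Let $W$ be the set of points within distance $h$ of $\theta_*+\pi\mathbb Z$. It has measure $2h$ in $J$, and (10) gives
$$F\le4.5\,h\quad\text{on }W.\tag{11}$$

*Step 3: changing sign where the weight is small.* Let $\chi$ be the antiperiodic function which equals $(\theta-\theta_*)/h$, clipped to $[-1,1]$, for $|\theta-\theta_*|\le\pi/2$. It is $1/h$-Lipschitz, and $|\chi|=1$ off $W$. Put $f=\chi F\in\mathcal H$.

For $|t|\le h$, (10) gives
$$|f(\theta-t)-f(\theta)\cos t|\le\Big(\mathrm e^{|t|/h}-1+\frac{|t|}h+\frac{t^2}2\Big)F(\theta)\le\frac{3|t|}hF(\theta).$$
For $|t|>h$, the left side is at most $F(\theta-t)+F(\theta)$, and hence at most $F(\theta-t)+3|t|F(\theta)/h$. Using (8) and (10), we obtain
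$$\int_J|e_0(t)|\,|f(\theta-t)-f(\theta)\cos t|\,dt\le\frac3{20}F(\theta)+\frac1{10}(\nu*F)(\theta)\le\frac14F(\theta).\tag{12}$$

*Step 4: the test signal.* Define
$$e(\theta)=\int_Je_0(t)f(\theta-t)\,dt,\qquad y(\theta)=\int_Jy_0(t)f(\theta-t)\,dt.$$
Then $\hat e=\hat e_0\hat f$ and $\hat y=\hat y_0\hat f$, so $y=Me$. By (12) and $|y_0|\le|e_0|$,
$$|e-c_ef|\le F/4,\qquad|y-c_yf|\le F/4.$$
Together with (9), this gives $|e|\le0.3F$ everywhere and $|y|\ge0.7F$ off $W$. Thus $(|e|-|y|)_+$ vanishes off $W$. From (10), (11) and $h<1/10$,
$$\big\|(|e|-|y|)_+\big\|^2\le2h\,(1.35h)^2\le4h^3,$$
$$\|y\|^2\ge0.49\Big(\frac1{4h}-2h\,(4.5h)^2\Big)\ge\frac1{9h}.$$
Substitution in (6) yields $\Gamma\ge1/(6h^2)=K^2/6144$. ∎

*Proof of Theorem 2.* By continuity and conjugate symmetry, we may take $z=-1/G(j\omega)$ with $\omega>0$.

(i) Apply (4) with $\delta\equiv k$ and $e=\cos n\theta$, $n$ odd. This gives
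$$|G(jn\omega)|\le\gamma|1+kG(jn\omega)|.$$
Hence $T_k:=G/(1+kG)$ is defined and bounded by $\gamma$ at these frequencies. Since $|T_k(j\omega)|=1/|z-k|$, the first inequality follows.

For the second, suppose $\ell>0$. The identity $1/(1+kG)=1-kT_k$ shows that $I+kG_\omega$ is invertible on $\mathcal H$. Put $M=\ell\,G_\omega(I+kG_\omega)^{-1}$. Apply (4) to the signal $(I+kG_\omega)^{-1}e$ and the gain $\delta=k+\ell\eta$, where $\eta$ is $\pi$-periodic and $|\eta|\le1$. The result is
$$\|Me\|\le\gamma\ell\,\|e+\eta\,Me\|.$$
Take $\eta=-e/Me$ clipped to $[-1,1]$, with $\eta=0$ where $Me=0$. This gives (6) with $\Gamma=\gamma\ell$. As $|m_1|=\ell/|z-k|$, Lemma 3 proves the claim.

(ii) Let $d$ be the distance from $z$ to $[a,b]$. By (i), $\gamma d\ge1$. If $\operatorname{Re}z\notin(a,b)$, then $2r(z)\ge d$ and we are done. Otherwise, take $k=\operatorname{Re}z$, so that $d=|z-k|$ and
$$2r(z)\ge\sqrt{\ell^2+d^2}-\ell\ge\frac{d^2}{2\ell+d}.$$
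By (i), $1/r(z)\le4\ell/d^2+2/d\le24578\,\gamma$. ∎

For comparison, suppose $m_1=jK$ with $K$ large, and test (6) with $e=\sin\theta$. The function $(|e|-|Me|)_+$ has height $1$ and width of order $1/K$, so this test gives only a bound of order $K^{3/2}$.

## IV. Attaining the ellipse

We now show that the homotopy theorem reaches the boundary of $\mathcal E_\gamma$. Theorem 2(ii) can therefore be improved only in its constant.

**Theorem 3.** *Let $a\le0\le b$, $a<b$ and $\gamma>0$. Call a plant $G$ admissible if $\gamma$ is an incremental gain bound of $[G,\tau\phi]$ in $L_p$ for all $p\in[1,\infty]$, all $\tau\in[0,1]$ and all nonlinearities $\phi$ with slopes in $[a,b]$.*

(i) *The plant*
$$G(s)=\frac{\mathrm e^{-\sqrt2s}-\mathrm e^{-s}}{b-a+2/\gamma+b\,\mathrm e^{-s}-a\,\mathrm e^{-\sqrt2s}}\tag{13}$$
*is admissible, and the closure of $\mathcal N(G)$ is $\mathbb C\setminus\mathcal E_\gamma$.*

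(ii) *For every $z$ with $r(z)>1/\gamma$ and every $\omega_0>0$, there is an admissible, strictly proper, rational plant with $-1/G(j\omega_0)=z$.*

An admissible plant satisfies the hypotheses of Theorem 1, so its closed loop is defined on all of $L_2$.

Both parts use one construction. Let
$$\rho=\frac{b-a}{b-a+2/\gamma}<1$$
be the eccentricity of $\mathcal E_\gamma$. Given plants $P_a,P_b$ of mass at most $\rho$, put
$$Q=\frac{P_b-P_a}{b-a},\qquad P=\frac{bP_a-aP_b}{b-a},\qquad G=Q(I+P)^{-1}.\tag{14}$$
Since $P$ is a convex combination of $P_a$ and $P_b$, the Neumann series shows that $G$ is a plant.

In the next proof, the $L_\infty$ estimate is the usual one for superstable systems [15]. The $L_1$ estimate parallels the total variation bound for monotone difference schemes [16].

**Lemma 4.** *The plant (14) is admissible.*

*Proof.* Let $u,e,y$ be the differences between two solutions of $[G,\tau\phi]$ in $L_p$. Then $y=Ge$ and $u=e+\delta y$, with $\delta$ measurable and $\delta(t)\in[a,b]$. Let $\lambda$ denote multiplication by $(\delta-a)/(b-a)\in[0,1]$, and define
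$$A=P+\delta Q=(1-\lambda)P_a+\lambda P_b,$$
$$B=P+Q\delta=P_a(1-\lambda)+P_b\lambda.$$
The operator $A$ has norm at most $\rho$ on $L_\infty$. The operator $B$ has norm at most $\rho$ on $L_1$, because $\|(1-\lambda)x\|_1+\|\lambda x\|_1=\|x\|_1$.

Since $P$ and $Q$ commute, $QA=BQ$. Hence $QA^n=B^nQ$ has norm at most $2\rho^{n+1}/(b-a)$ on both $L_\infty$ and $L_1$. By the Riesz–Thorin theorem, the same bound holds on every $L_p$.

Put $v=(I+P)^{-1}e\in L_p$. Then $y=Qv$ and $v=u-Av$, so
$$y=\sum_{n<N}(-1)^nQA^nu+(-1)^NQA^Nv.$$
The last term tends to zero in $L_p$. Therefore
$$\|y\|_p\le\frac{2\rho}{(b-a)(1-\rho)}\|u\|_p=\gamma\|u\|_p.\qquad∎$$

*Proof of Theorem 3.* Let $p_a,p_b$ be the values of $P_a,P_b$ at $j\omega$. By (14), the equation $1+zG(j\omega)=0$ is equivalent to
$$(z-b)p_a-(z-a)p_b=b-a.\tag{15}$$
For $0<\varrho<1$, (15) has a solution with $|p_a|=|p_b|=\varrho$ exactly when $\varrho|z-b|$, $\varrho|z-a|$ and $b-a$ are the sides of a possibly degenerate triangle. Two of the triangle inequalities always hold, and the third is
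$$\varrho\big(|z-a|+|z-b|\big)\ge b-a.\tag{16}$$
For $\varrho=\rho$, this says that $z\notin\mathcal E_\gamma$.

(i) The choices $P_a=\rho\,\mathrm e^{-s}$ and $P_b=\rho\,\mathrm e^{-\sqrt2s}$ give (13), which is admissible by Lemma 4. By (16), $\mathcal N(G)$ avoids $\mathcal E_\gamma$. Since $\sqrt2$ is irrational, the pairs $(P_a(j\omega),P_b(j\omega))$ are dense in the torus $|p_a|=|p_b|=\rho$. Any solution of (15) on this torus has $p_a\ne p_b$, so (15) determines $z$ continuously near it. Every point outside $\mathcal E_\gamma$ is therefore a limit of points of $\mathcal N(G)$.

(ii) If $r(z)>1/\gamma$, then (16) holds for some $\varrho<\rho$. Choose a corresponding solution of (15), and write $p_a=\varrho\,\mathrm e^{-j\vartheta}$ with $\vartheta\in(0,2\pi]$. For $n>4$, put
$$P_a(s)=\frac{\varrho\sec^n(\vartheta/n)}{\big(1+s\tan(\vartheta/n)/\omega_0\big)^n}.$$
Then $P_a(j\omega_0)=p_a$. The impulse response is nonnegative, so the mass is $\varrho\sec^n(\vartheta/n)$, which is at most $\rho$ for large $n$. Construct $P_b$ in the same way, and apply Lemma 4. ∎

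**Example 1.** Let $\phi$ be the unit saturation or $\arctan$, so that $[a,b]=[0,1]$. With $\gamma=100$, the plant (13) is
$$G(s)=\frac{\mathrm e^{-\sqrt2s}-\mathrm e^{-s}}{1.02+\mathrm e^{-s}}.$$
The circle criterion requires $\mathcal N(G)$ to stay at distance greater than $0.5$ from the point $0.5$. By (5), it comes within $0.101$. Nevertheless, the closed loop is defined on all of $L_2$, and its incremental gain is exactly $100$. The upper bound is Theorem 3. The lower bound is the first inequality of Theorem 2(i), with $k=1$ and $z\to1.01$.

For a symmetric slope interval, the two theorems determine the price of violating the small gain condition. Write $\|G\|_\infty=\sup_\omega|G(j\omega)|$.

**Corollary 1.** *Let $\phi$ have slope interval $[-1,1]$, and let $K>0$. Let $\gamma_*(K)$ be the infimum of the incremental gains of $[G,\phi]$, over plants with $\|G\|_\infty=K$ whose closed loop is defined on all of $L_2$. Then*
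$$\max\{K,\ K^2/6144\}\le\gamma_*(K)\le K+2K^2.$$

*Proof.* The lower bound is Theorem 2(i) with $k=0$. For the upper bound, use (13) with $\gamma=K\big(K+\sqrt{1+K^2}\big)\le K+2K^2$. The semiminor axis (5) then equals $1/K$, so $\|G\|_\infty=K$ by Theorem 3(i). ∎

## V. Replacing $L_2$ by $L_1$

In $L_1$, a sinusoid is already an extremal test signal, and the constant in Theorem 2(ii) disappears.

**Theorem 4.** *Let $G$ be a plant and let $\phi$ have slope interval $[a,b]$. If $\gamma$ is an incremental gain bound of $[G,\phi]$ in $L_1$, then $\mathcal N(G)$ avoids $\mathcal E_\gamma$. If $0\in[a,b]$, no larger open set is avoided by all such plants.*

*Proof.* As before, take $z=-1/G(j\omega)$ with $\omega>0$. Let $e=-\operatorname{Re}(z\mathrm e^{j\theta})$, so that $y=G_\omega e=\cos\theta$. Choose $\delta(\theta)\in[a,b]$ to minimize $|e+\delta y|$. This choice is $\pi$-periodic, and
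$$|e+\delta y|=\tfrac12\big(|e+ay|+|e+by|-(b-a)|y|\big).$$
The sinusoids $e+ay$, $e+by$ and $y$ have amplitudes $|z-a|$, $|z-b|$ and $1$. Integration over $J$ gives $\|e+\delta y\|_1=r(z)\|y\|_1$, and (4) gives $\gamma r(z)\ge1$. The last statement follows from Theorem 3(i). ∎

Avoiding the ellipse is a necessary condition, and Theorem 3 shows that it is sharp for suitably chosen plants. We do not claim that it is sufficient for a given plant. The best constant in Theorem 2(ii) lies between $1$ and $25000$, and we have not determined it. We also leave open the case of several nonlinearities, since Step 4 of Lemma 3 controls only a single channel.
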